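\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\def\E{\mathbb{E}}
\def\pE{\widetilde{\mathbb{E}}}
\def\bbG{\mathbb{G}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\val{{\sf Val}}
\def\las{{\sf Las}}
\def\avg{{\sf Avg}}
\def\aut{{\rm aut}}
\def\eps{\varepsilon}

\title{Sharp Sum-of-Squares Bounds for Hidden Clique\\ at Every Fixed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a random graph on $n$ vertices with edge probability $p\le 1/2$, we consider the degree-$d$ Sum of Squares (SOS) relaxation of its clique number, with nonnegative moments as in the work of Deshpande and Montanari. We determine the value of this relaxation, up to polylogarithmic factors, for every fixed even $d$ and every such $p$. For $d\ge4$ and $p\ge n^{-1/d^2}$ it is $\sqrt{np^{5d/4-1}}$. Thus SOS gains more from each degree than the Lov\'asz--Schrijver hierarchy gains from each round.

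If nonnegativity is dropped and $p$ is not too small, the exponent $5d/4-1$ is replaced by an explicit number $\theta_d=\frac54(d-\log_2d)+O(1)$. We also find the sharp degree-$4$ threshold for Gaussian hidden submatrices of size $n^\alpha$, $1/4\le\alpha<1/2$. Our upper bounds turn the known obstruction to the Meka--Wigderson witness into a certificate against all witnesses. Our lower bounds repair that witness with finitely many corrections, whose weights come from a planted model with random vertex types.
\end{abstract}

\section{Introduction}

In many detection problems, efficient algorithms need a much stronger signal than statistics requires. Hierarchies of convex relaxations measure this gap without unproven assumptions: level $d$ takes time $n^{O(d)}$, and one can ask which signals it detects. A complete answer is a formula for the threshold as a function of $d$. We seek such a formula for the Sum of Squares (SOS) hierarchy and the hidden clique problem.

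In this problem we observe a graph $G$ on $[n]$ and must decide between two hypotheses.
\begin{description}
\item[Hypothesis $H_0$:] $G\sim\bbG(n,p)$, that is, edges are present independently with probability $p$.
\item[Hypothesis $H_1$:] $G$ is such a graph with a clique added on $k$ random vertices.
\end{description}
A relaxation of the clique number has value at least $k$ under $H_1$. It therefore yields a test as soon as its value under $H_0$ is below $k$.

For $p=1/2$, spectral methods work when $k\gtrsim\sqrt n$ \cite{AKS}. They can be strengthened by guessing $t$ vertices of the clique and passing to their common neighborhood, which multiplies $n$ by $p^t$. Feige and Krauthgamer \cite{FK} proved that the Lov\'asz--Schrijver hierarchy does no better: for $t=o(\log n)$, its value after $t$ rounds has order $\sqrt{n/2^t}$. For general $p$, guessing $d-2$ vertices and then using a degree-$2$ bound involves moments of degree $d$ and leads to the threshold $\sqrt{np^{d-1}}$.

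Less is known about SOS. Meka and Wigderson \cite{MW} proposed a witness, analyzed at all degrees in \cite{MPW}. Deshpande and Montanari \cite{DM} showed that at degree $4$ it gives a value of order $p^4n^{1/3}/\log n$, also for polynomially small $p$. An argument of Kelner shows that this witness fails beyond $n^{1/3}$. Hopkins, Kothari, Potechin, Raghavendra and Schramm \cite{HKPRS} present that argument and add a correction which reaches $\sqrt n/{\rm polylog}(n)$ for $d=4$, $p=1/2$. The logarithm was removed in \cite{XFQT}, and \cite{PX} gives sharp results for $d=2$. For general $d$, Barak et al.\ \cite{BHK} introduced pseudo-calibration and proved the lower bound $n^{1/2-c\sqrt{d/\log n}}$; see \cite{Pang,PR,JPRTX,JPRX} for extensions. These bounds do not identify how the threshold depends on $d$. In particular, they leave open whether SOS improves on guessing vertices.

Here we show that it does, and by exactly how much. For the relaxation of \cite{DM}, taken at any fixed degree, we find the value up to polylogarithmic factors for all $p\le1/2$. When $d\ge4$ and $p\ge n^{-1/d^2}$, the answer is
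\begin{equation}\label{eq:intro}
\sqrt{n\,p^{\,5d/4-1}}\,.
\end{equation}
The analysis has three further consequences.
\begin{itemize}
\item The upper bound allows growing $d$. On $\bbG(n,1/2)$ the value is at most $\sqrt n\,2^{-5d/8}\,{\rm polylog}(n)$ for $d\le\sqrt{\log_2n}$. This beats $d$ rounds of Lov\'asz--Schrijver once $d\gg\log\log n$.
\item The relaxation of \cite{DM} requires nonnegative moments, a constraint that is often omitted. It gives a polynomial gain. Without it, the exponents of $p$ in \eqref{eq:intro} for $d=4,6,8$ drop from $4,\frac{13}2,9$ to $3,5,\frac{79}{11}$. The leading term $5d/4$ is unchanged.
\item For the Gaussian hidden submatrix problem we obtain the degree-$4$ threshold with its leading constant.
\end{itemize}
Our lower bounds are for fixed $d$. We do not prove that the rate $2^{-5d/8}$ is optimal for $p=1/2$ and growing $d$. As in \cite{DM}, the clique size is the objective, and is not imposed as a polynomial identity.

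Several tools are borrowed. The form of the witness and its factorization along vertex separators come from \cite{BHK}. The reduction to positivity of a matrix of coefficients is in the spirit of \cite{PR}. Our norm bound is a variant of those in \cite{AMP,JPRTX}. Positivity of the weights is the reflection positivity of homomorphism counts \cite{FLS}. Finally, Roberson and Seppelt \cite{RS} showed, for graph isomorphism, that degree $d$ sees graphs of treewidth up to $3d/2-1$. Cliques of about that size also drive \eqref{eq:intro}.

Section \ref{sec:main} states the results, Section \ref{sec:strategy} explains the approach, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

We first describe a witness and state when it is positive semidefinite. We then give the matching upper bound and the consequences for cliques and submatrices.

Throughout, $d=2r$ is even, $p=p(n)\le1/2$ and $G\sim\bbG(n,p)$. The degree is fixed unless stated otherwise. We write $\Lambda$ for a factor $(\log n)^C$, where $C$ depends only on $d$ and may change from line to line. `With high probability' means with probability $1-o(1)$.

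\subsection{Positivity of the witness}

Let $\cG_S$ be the indicator that $S$ is a clique of $G$. For a pair $e$, put $\xi_e=\cG_e/p-1$. A vector $X=(X_S)_{|S|\le d}$ has moment matrix $M=(X_{I\cup J})_{|I|,|J|\le r}$. It defines a linear functional on polynomials of degree at most $d$, modulo $x_i^2=x_i$, by $\pE\prod_{i\in S}x_i=X_S$. The relaxation is
\begin{equation}\label{eq:sdp}
\val(G;d)=\max\Big\{\sum_iX_{\{i\}}:\ M\succeq0,\ X_\emptyset=1,\ X_S=0\text{ if }\cG_S=0,\ X_S\ge0\Big\}.
\end{equation}
The bounds $X_S\le1$ follow from the $2\times2$ minors of $M$. We write $\las(G;d)$ for the value without the constraints $X_S\ge0$. For $1\le b\le r$ define
\begin{equation}
R_b=\big(np^{\,d+(b-1)/2}\big)^{1/2},\qquad D_b=\big(np^{\,r+(b-1)/2}\big)^{b/(r+b)},
\end{equation}
and set $R_0=\infty$.

A rooted graph $(H,S)$ is a graph $H$ with a set $S$ of vertices called roots. We write $|H|$ for the number of vertices, and $\partial B$ for the set of vertices outside $B$ with a neighbor in $B$. Fix $\beta\in\{0,\dots,r-1\}$.

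\begin{definition}\label{def:tame}
$(H,S)$ is \emph{tame} if every nonempty set $B$ of non-roots with $|\partial B|\le d$ has a partition into possibly empty sets $B_0,B_1,B_2$, with no edge between $B_1$ and $B_2$, such that
\[
|\partial B_1|<|\partial B|,\qquad|\partial B_2|<|\partial B|,\qquad|B_0|\le\min\big(\beta,\ |\partial B|/2-1\big).
\]
\end{definition}

A tame graph with at most $d$ roots has at most $m_0=d+r2^d$ vertices (Lemma \ref{lem:tame}). Take $2m_0$ \emph{types}, half of which are called root types, and fix $\eps_0\in(0,1]$. Give each type $a$ a weight $\pi_a$, uniform in $[1/m_0,(1+\eps_0)/m_0]$. Let $W_{aa'}=W_{a'a}$ equal $1$ if $a,a'$ are both root types, and be uniform in $[1/3,2/3]$ otherwise. All these choices are independent. Define
\begin{equation}\label{eq:t}
t(H,S)=\E\sum_z\ \prod_{v\in V(H)}\pi_{z(v)}\prod_{uv\in E(H)}W_{z(u)z(v)},
\end{equation}
where $z$ runs over assignments of types to vertices that give root types to $S$. Edges inside $S$ affect neither $t$ nor tameness. If $V(H)=S$ and $|S|=s$, then $t(H,S)$ is a number $t_s\in[1,(1+\eps_0)^s]$. Our witness is
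\begin{equation}\label{eq:witness}
X_S=\cG_S\,p^{-\binom{|S|}2}\sum_Ht(H,S)\,\rho^{|H|}\prod_{e\in E(H)}\xi_e,\qquad\rho=\frac kn.
\end{equation}
The sum is over graphs with $S\subseteq V(H)\subseteq[n]$ and no edge inside $S$, for which $(H,S)$ is tame. For $\beta=0$ this has the form of the Meka--Wigderson witness. For $d=4$ and $\beta=1$ the only correction is a star with four roots, as in \cite{HKPRS}.

\begin{theorem}\label{thm:witness}
There is $C=C(d)$ with the following property. If
\[
1\le k\le(\log n)^{-C}\min\big(R_\beta,D_{\beta+1},\dots,D_r\big),
\]
then with high probability the witness \eqref{eq:witness} satisfies $M\succeq0$ and, uniformly in $S$,
\begin{equation}\label{eq:entries}
X_S=(1+o(1))\,t_{|S|}\,\rho^{|S|}p^{-\binom{|S|}2}\,\cG_S.
\end{equation}
\end{theorem}

\subsection{The Sum of Squares threshold for Hidden Clique}

The same quantities give an upper bound, in which $d$ may grow.

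\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $1\le b\le r\le\log_2n$, with high probability
\[
\val(G;d)\le(\log n)^{Cd/b}\max(1,R_b,D_b).
\]
\end{theorem}

Together these yield our main result.

\begin{theorem}\label{thm:main}
For every fixed even $d$ and every $p\le1/2$, with high probability
\[
\Lambda^{-1}K\le\val(G;d)\le\Lambda K,\qquad K=K_d(n,p)=\min_{1\le b\le r}\max(1,R_b,D_b).
\]
Hence the test that rejects $H_0$ when $\val(G;d)\ge k$ succeeds for $k>\Lambda K$ and fails for $k\le K/\Lambda$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Since $\val\ge1$, for the lower bound we may assume $K\ge\Lambda$. Let $\beta\le r-1$ be the largest index with $R_\beta\ge K$. For $\beta<b<r$ we have $R_b<K$, so $D_b\ge K$. Also $D_r\ge K$, because $D_r\ge R_r$. Theorem \ref{thm:witness} with $k=K/\Lambda$ gives a feasible point of value at least $(1-o(1))k$.
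\end{proof}

For $r\ge2$, the inequality $R_{r-1}\ge D_{r-1}$ is equivalent to $np^{2r^2+r/2-1}\ge1$. In that range $K=R_{r-1}$, which is \eqref{eq:intro}. For $d=4$ and $p=n^{-a}$ the complete picture is
\begin{equation}\label{eq:four}
K=\begin{cases}(np^4)^{1/2}&0<a\le1/8,\\ (np^2)^{1/3}&1/8\le a\le2/7,\\ (np^{5/2})^{1/2}&2/7\le a\le2/5,\end{cases}
\end{equation}
and $K=1$ for larger $a$. At large degrees the formula has a simple limit.

\begin{corollary}
Fix $\alpha\in(0,1/2)$, and let $\delta$ be the positive solution of
\[
\delta+\frac{\alpha\delta}{4\alpha+2\delta}=1-2\alpha.
\]
For $p=n^{-a}$, the least degree $d$ with $\val(G;d)\le n^{\alpha+o(1)}$ satisfies $ad\to\delta$ as $a\to0$. For $p=1/2$ and fixed $\eps>0$, with high probability $\val(G;d)\le n^\alpha$ once $d\ge(\delta+\eps)\log_2n$.
\end{corollary}
\begin{proof}
Measure $r$ and $b$ in units of $\log n/\log(1/p)$. The limiting exponents of $R_b$ and $D_b$ are $(1-2r-b/2)/2$ and $b(1-r-b/2)/(r+b)$. For $b>0$, both decrease strictly in $r$. At $r=\delta/2$ and $b_*=\alpha\delta/(2\alpha+\delta)$ both equal $\alpha$, so Theorem \ref{thm:upper} gives the upper bounds. At this $r$, the first exponent is at least $\alpha$ for $b\le b_*$. The second is at least $\alpha$ on $[b_*,r]$, because the concave function $b(1-r-b/2)-\alpha(r+b)$ is nonnegative at both ends. Theorem \ref{thm:main} now gives the lower bound.
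\end{proof}

We next drop nonnegativity. For $s\ge2$ let $b_s=\lfloor s/2\rfloor-1$, and define
\begin{equation}\label{eq:E}
E_0=E_1=0,\qquad E_s(\theta)=2E_{s-1}(\theta)+b_s\Big(s+\frac{b_s-1}2-\theta\Big)_+.
\end{equation}
Let $\theta_d$ be the unique solution of $E_d(\theta)=r\big(\theta-\frac{3r-1}2\big)$. Then $\theta_2,\theta_4,\theta_6,\theta_8=1,3,5,\frac{79}{11}$. At $\theta=\frac54(d-j)$ with $2\le j\le d/5$, the two sides have orders $d2^j$ and $d^2$. Hence $\theta_d=\frac54(d-\log_2d)+O(1)$.

\begin{theorem}\label{thm:las}
For every even $d$ there is $c_d>0$ such that, if $p\ge n^{-c_d}$, then with high probability
\[
\Lambda^{-1}\sqrt{np^{\theta_d}}\le\las(G;d)\le\Lambda\sqrt{np^{\theta_d}}.
\]
\end{theorem}

\subsection{The Sum of Squares threshold for Hidden Submatrix}

Let $A$ be symmetric, with zero diagonal and independent standard Gaussian entries above it. Put $N=\sum_ix_i$. We relax the largest average of a $k\times k$ principal submatrix to
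\[
\avg(A;k,d)=\max\Big\{k^{-2}\sum_{i\ne j}A_{ij}X_{\{i,j\}}:\ M\succeq0,\ X_\emptyset=1,\ X_S\ge0,\ \pE N^d\le k^d\Big\}.
\]
The test in \cite{DM} bounds only $\pE N$. We bound $\pE N^d$, so that a rare large set cannot inflate the objective. Thresholding $\avg$ detects a hidden submatrix whose mean exceeds the value computed below.

\begin{theorem}
Let $k=n^\alpha$ with $0<\alpha<1/2$, and define $a_d$ by $K_d(n,n^{-a_d})=k$. With high probability, $\avg(A;k,d)\ge\sqrt{(2a_d-o(1))\log n}$. If $\alpha\ge1/4$ and $d\ge4$, then also $\avg(A;k,d)\le\sqrt{(2(1-2\alpha)/d+o(1))\log n}$. In particular, for $1/4\le\alpha<1/2$,
\[
\avg(A;k,4)=(1+o(1))\sqrt{(1/2-\alpha)\log n}.
\]
\end{theorem}
\begin{proof}
Let $\lambda=\sqrt{2a\log n}$, and join $i,j$ in $G$ when $A_{ij}\ge\lambda$. Then $p=n^{-a+o(1)}$.

For $a<a_d$, take the witness with parameter $k_0=k/(1+2\eps_0)$, choosing $\beta$ as in Theorem \ref{thm:main}. Clique counts of size at most $d$ concentrate, because $np^{(d-1)/2}\ge D_r^2\to\infty$. By \eqref{eq:entries}, $\pE N^j=(1+o(1))t_jk_0^j$. So the witness is feasible, with objective at least $(1-o(1))\lambda(k_0/k)^2$. Let $a\uparrow a_d$ and $\eps_0\downarrow0$.

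Now take $a$ slightly above $(1-2\alpha)/d$, and suppose a feasible $X$ has objective at least $(1+\eps)\lambda$. Lemma \ref{lem:moments} gives $\pE N^j\le k^j$ for all $j\le d$. With high probability $\max A_{ij}\le3\sqrt{\log n}$, so the edges of $G$ carry $X$-mass of order $k^2$. Put $g_{ij}=(\cG_{ij}-p)/(1-p)$ and $q_i=\sum_{j\ne i}g_{ij}x_j$. Then $\sum_i\pE x_iq_i\ge ck^2$ for a constant $c>0$. The binary form $(d-1)ck\,x^d-d\,x^{d-1}q+(ck)^{1-d}q^d$ is nonnegative, hence a sum of squares. It follows that $\sum_i\pE q_i^d\ge c^dk^{d+1}$.

The coefficient of $\prod_{j\in S}x_j$ in $\sum_iq_i^d$ is a bounded sum of terms $\sum_{i\notin S}\prod_{j\in S}g_{ij}^{m_j}$. By Bernstein's inequality, such a term is at most $\Lambda(1+\sqrt{np^{|S|}})$ if some $m_j=1$. Otherwise $|S|\le r$ and it is at most $\Lambda(1+np^{|S|})$. Since $kp\ge1$,
\[
\sum_i\pE q_i^d\le\Lambda\big(k^d+k^d\sqrt{np^d}+k^rnp^r\big)=o(k^{d+1}),
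\]
a contradiction. The last claim follows from \eqref{eq:four}.
\end{proof}

\section{Further definitions and proof strategy}\label{sec:strategy}

Kelner's argument tests the Meka--Wigderson witness against the signed neighborhood of one vertex. We replace that vertex by a clique $y$ of size $b$. Let $f_y(x)$ be a signed count of the $r$-tuples in the support of $x$ that are completely joined to $y$. If $X$ imitates a $k$-clique, Cauchy--Schwarz gives $\sum_y\pE f_y^2\gtrsim k^{d+b}$.

Now expand the square. The diagonal terms contribute $k^rD_b^{r+b}$. The coefficients of degree $d$ are sums of random signs, of size $R_b^b$. Since $X\ge0$, they contribute at most $k^dR_b^b$. So $k\lesssim\max(R_b,D_b)$. For $b$ close to $r$, each vertex of $y$ accounts for $d$ edges to the two tuples and about $d/4$ edges inside $y$. This is the origin of $5d/4$.

For the lower bound, the same computation says that $X$ needs a correction with $b$ new vertices when $k>D_b$, and can afford it when $k<R_b$. Each correction calls for further ones. Tame graphs form a finite class that is closed under this process. We now set up the language needed to use them.

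Edges of the graphs below carry functions $\psi_e$ of an edge indicator. A \emph{labeling} is an injection $\ell$ of the vertices into $[n]$, and $\psi_H(\ell)=\prod_e\psi_e(\cG_{\ell(e)})$. A $U$--$V$ \emph{separator} is a vertex set meeting every path from $U$ to $V$; it must contain $U\cap V$. We use three kinds of graphs with two distinguished vertex sets. In each case both sets have size at most $r$, and the graph rooted at their union is required to be tame. Edges carry $\xi$ unless stated otherwise.
\begin{itemize}
\item In a \emph{shape} $(\Gamma,U,U')$, all pairs inside $U$ or inside $U'$ are edges, carrying $1+\xi$.
\item In a \emph{left shape} $(\sigma,U,V)$, the set $V$ is ordered and spans no edge. All pairs inside $U$ but not inside $V$ are edges, carrying $1+\xi$. The set $V$ is the only minimum $U$--$V$ separator, and each vertex outside $V$ is joined to $U$ by a path avoiding $V$.
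\item In a \emph{link} $(\tau,P,Q)$, edges inside $P$ or inside $Q$ may carry $\xi$ or $1+\xi$.
\end{itemize}
A left shape or link is \emph{trivial} if both distinguished sets equal its whole vertex set. Let $\cL$ be the set of left shapes with $|V\setminus U|\le\beta$, up to isomorphism. It contains the trivial ones.

Let $f$ be a function on sets of size at most $r$. Rows of $M$ indexed by non-cliques vanish, so we always assume that $f$ vanishes on non-cliques. In \eqref{eq:witness} we have $\cG_Sp^{-\binom{|S|}2}=\prod_{e\subseteq S}(1+\xi_e)$. Expanding this product over the pairs inside neither the row nor the column index gives
\begin{equation}\label{eq:expand}
\langle f,Mf\rangle=\sum_\Gamma\frac{t(\Gamma,U\cup U')}{\aut(\Gamma)}\,\Phi_\Gamma,\qquad
\Phi_\Gamma=\rho^{|\Gamma|}\sum_\ell f(\ell(U))f(\ell(U'))\psi_\Gamma(\ell).
\end{equation}
Here $\Gamma$ runs over shapes up to isomorphism, and $\aut$ counts automorphisms.

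For a tuple $y$ of distinct labels, put $\omega(y)=\prod_{e\subseteq y}p^{-\cG_e}$. For a left shape $\sigma$ and a vertex set $Y\supseteq V$, define a vector indexed by the labelings $y$ of $Y$:
\[
\varphi_{\sigma,Y}(y)=\rho^{|\sigma|-|V|/2}\,\omega(y|_V)^{1/2}\sum_{\ell:\,\ell|_Y=y}f(\ell(U))\psi_\sigma(\ell).
\]
Write $\varphi_\sigma=\varphi_{\sigma,V}$ and $\|f\|_*=\max_{\sigma\in\cL}\|\varphi_\sigma\|_2$. We will show that \eqref{eq:expand} has a main part of size at least $c\|f\|_*^2$, and a remainder $o(\|f\|_*^2)$.

The random types are essential here. With constant weights, the main part would control only a few linear combinations of the $\varphi_\sigma$. With \eqref{eq:t} it controls each one separately, so every error term can be bounded by a product of norms.

\section{Proofs}\label{sec:proofs}

\subsection{Definitions and notations}

Constants implied by $\lesssim$ and $\gtrsim$ depend only on $d$ and $\eps_0$. The number of edges inside a vertex set $Z$ is $e(Z)$. For a tuple $u$ we put $x_u=\prod_ix_{u_i}$. The falling factorial $(N)_j$ is the sum of $x_u$ over $j$-tuples of distinct labels. We write $\mu_j=\pE N^j$, so $\mu_1$ is the objective. Finally, $g=(\cG-p)/(1-p)$ is centered, equals $1$ on edges, and satisfies $|g|\le1$ and $\E|g|=2p$.

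\subsection{Main technical result and proof of Theorem \ref{thm:witness}}

Consider a tame graph with $w$ non-roots, $e$ edges meeting them, and $i+j+c$ roots, where $c+i\le r$ and $c+j\le r$. Define
\begin{equation}\label{eq:Delta}
\Delta=\Big(\frac{k^2}n\Big)^wp^{-e}\cdot\frac{k^{i+j}}{\big(np^{\,c+j+(i-1)/2}\big)^i}.
\end{equation}

\begin{proposition}\label{prop:psd}
Assume the following, for a large enough constant $C(d)$.
\begin{enumerate}
\item[(a)] $np^{(3r-1)/2}\ge1$, and $np^{d+(\beta-1)/2}\ge1$ if $\beta\ge1$.
\item[(b)] $\Delta\le(\log n)^{-C}$ whenever $i+w\ge1$ and either $i\ge j$ or $i>\beta$.
\end{enumerate}
Then the witness \eqref{eq:witness} has $M\succeq0$ with high probability.
\end{proposition}

To check these conditions we use the sparsity of tame graphs.

\begin{lemma}\label{lem:tame}
Let $(H,S)$ be tame with $|S|\le d$, with $w$ non-roots and $e$ edges meeting them.
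\begin{enumerate}
\item[(i)] $w\le\beta2^d$, $\ e\le(d+\frac{\beta-1}2)w$, and $e\le\theta w+E_{|S|}(\theta)$ for every $\theta$.
\item[(ii)] Assume (a), and let $\nu(Z)=n^{|Z|}p^{e(Z)}$. For every vertex set $Z$ we have $\nu(Z)\ge\nu(Z\cap S)$. Moreover, $\nu(Z)\ge n^sp^{\binom s2}$ for all $s\le\min(r,|Z|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be a set of non-roots with $s=|\partial B|\le d$. Three facts follow from Definition \ref{def:tame} by induction on $s$.

First, $|B|\le\beta(2^s-1)$. Second, $B$ is a sequence of groups of size at most $\beta$, each group having at most $d$ neighbors in $\partial B$ and the earlier groups. Indeed, list $B_0$, then the groups of $B_1$, then those of $B_2$. Third, at most $\theta|B|+E_s$ edges meet $B$. Indeed, at most $|B_0|(s+(|B_0|-1)/2)$ of them avoid $B_1\cup B_2$, and $|B_0|\le b_s$. Taking $B$ to be the set of all non-roots gives (i).

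For (ii), start from $Z\cap S$ and add the intersections of $Z$ with the groups, in order. Adding $h\le\beta$ vertices multiplies $\nu$ by at least $(np^{d+(h-1)/2})^h\ge1$. At the first stage with $z\ge s$ vertices we have $z\le d$. There $\nu$ is at least
\[
n^zp^{\binom z2}=n^sp^{\binom s2}\big(np^{(z+s-1)/2}\big)^{z-s}\ge n^sp^{\binom s2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:witness}]
Condition (a) says $D_r\ge1$ and $R_\beta\ge1$, which hold. If $\beta=0$, then $w=e=0$. Otherwise $(k^2/n)^wp^{-e}\le(k/R_\beta)^{2w}$, by Lemma \ref{lem:tame}(i). Since $c+j\le r$ and $k\ge1$, the last factor in \eqref{eq:Delta} is at most $(k/D_r)^{2i}$ if $i\ge j$. It is at most $(k/D_i)^{r+i}$ if $i>\beta$. This gives (b), and hence $M\succeq0$.

For \eqref{eq:entries}, fix a tame graph with $w\ge1$. Apply Lemma \ref{lem:norm} below with $P=Q=S$, together with Lemma \ref{lem:tame}(ii). For every labeling of $S$, the sum of $\rho^w\psi_H(\ell)$ over its extensions has square at most $\Lambda(k^2/n)^wp^{-e}=o(1)$.
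\end{proof}

\subsection{Graph definitions and moment method}

Call an edge \emph{centered} if its function has mean zero. Given vertex sets $P,Q$ of $H$, the \emph{graph matrix} $T$ has rows and columns indexed by labelings of $P$ and of $Q$. Each entry is the sum of $\psi_H(\ell)$ over the labelings that extend both.

\begin{lemma}\label{lem:norm}
Suppose $m=|H|\le5\log n$, and every vertex outside $P\cup Q$ meets a centered edge. For large $n$, with probability at least $1-e^{-(\log n)^2}$,
\[
\|T\|^2\le(\log n)^{8m}\prod_e\E\psi_e^2\cdot\max_Zn^{m-|Z|}p^{-e(Z)}.
\]
Here $Z$ runs over the $P$--$Q$ separators in the graph of centered edges, while $e(Z)$ counts all edges.
\end{lemma}
\begin{proof}
Scale so that $\E\psi_e^2=1$, whence $|\psi_e|\le p^{-1/2}$. Expand $\E\,{\rm Tr}(TT^{\sf T})^q$ over cyclic sequences of labelings $\ell_1,\dots,\ell_{2q}$ that agree alternately on $Q$ and on $P$. Regard the labels in $\ell_1(P)=\ell_{2q}(P)$ as occurring also at times $0$ and $2q+1$. Fix a sequence with nonzero expectation. Let $Z_t$ be the set of vertices whose label at time $t$ occurs both earlier and later.

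Each labeled centered edge must occur at another time. So its two labels both occur earlier, or both occur later. The labels of one of $P,Q$ occur earlier, and those of the other occur later. Hence every centered path from $P$ to $Q$ meets $Z_t$.

Every label outside $\ell_1(P)$ occurs at least twice, and exactly its first and last occurrences lie outside the sets $Z_t$. There are thus at most $m+\sum_t(m-|Z_t|)/2$ labels. For each labeled edge, apply Cauchy--Schwarz to its first and last occurrences; a single occurrence has mean at most $1$ in absolute value. Bound the other occurrences by $p^{-1/2}$. These lie inside the sets $Z_t$, so the expectation is at most $\prod_tp^{-e(Z_t)/2}$ in absolute value.

There are at most $(2qm)^{2qm}$ patterns of equalities among labels. Therefore
\[
\E\|T\|^{2q}\le n^m\Big[(2qm)^{2m}\max_Zn^{m-|Z|}p^{-e(Z)}\Big]^q.
\]
Take $q=\lceil3(\log n)^2\rceil$ and use Markov's inequality.
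\end{proof}

For a $U$--$Y$ separator $Z$, let $L(Z)$ be the set of vertices joined to $U$ by a path avoiding $Z$. We use the standard fact that there is a \emph{leftmost} minimum separator $V$, meaning that $L(V)\subseteq L(Z)$ for every minimum separator $Z$; see \cite[Section 6]{BHK}. The \emph{left part} consists of $L(V)\cup V$ and the edges meeting $L(V)$.

Any $U$--$V$ separator of the left part separates $U$ from $Y$. If it has size at most $|V|$, it therefore avoids $L(V)$ and equals $V$. Likewise, any $V$--$Y$ separator of the rest of the graph separates $U$ from $Y$, so it has size at least $|V|$.

We also use an immediate consequence of Definition \ref{def:tame}. A rooted subgraph of a tame graph is tame, provided each of its non-roots was a non-root and keeps all its edges. This applies to every factor below.

\begin{lemma}\label{lem:factor}
(i) Cutting a shape at its leftmost and rightmost minimum separators $V,V'$ gives a left shape $(\sigma,U,V)$, a link $(\tau,V,V')$ and a left shape $(\sigma',U',V')$. Every $V$--$V'$ separator of $\tau$ has size at least $|V|=|V'|$.

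(ii) Let $\sigma,\sigma'\in\cL$ have sets $V$ of equal size. Glue them along $V$, and add a graph $F$ on $V$ that contains all pairs inside $U\cap V$ and inside $U'\cap V$. The result is a shape, and $V$ is its only minimum separator.
\end{lemma}
\begin{proof}
Part (i) is the preceding discussion, applied from both sides. The sets $\sigma\setminus V$ and $\sigma'\setminus V'$ are disjoint and nonadjacent, because $L(V)\subseteq L(V')$.

For (ii), Menger's theorem in each half gives $|V|$ disjoint paths from $U$ to $U'$. A separator $Z$ of size $|V|$ has one vertex on each path. Move those of its vertices that lie in $\sigma'$ along their paths into $V$. The resulting set separates $U$ from $V$ in $\sigma$, since a path avoiding it could be continued to $U'$ avoiding $Z$. So that set is $V$, and $Z$ avoids $\sigma\setminus V$. By symmetry, $Z=V$.

It remains to prove tameness. Let $B$ be a nonempty set of non-roots with $|\partial B|\le d$. If $B$ lies in $\sigma\setminus V$ or in $\sigma'\setminus V$, use the tameness of that half. Otherwise let $B_1,B_0,B_2$ be the parts of $B$ in $\sigma\setminus V$, $V$ and $\sigma'\setminus V$. Let $N_1,N_2$ be the parts of $\partial B$ in $\sigma\setminus V$ and $\sigma'\setminus V$.

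The set $(V\setminus B_0)\cup N_2$ separates $U'$ from $V$ in $\sigma'$, because a path from $U'$ must cross $\partial B$ to enter $B$. This set differs from $V$. That is clear if $B_0\ne\emptyset$. If $B_0=\emptyset$, then $B_2\ne\emptyset$, and a path from $U'$ to $B_2$ avoiding $V$ meets $N_2$. Uniqueness of the minimum separator gives $|N_2|>|B_0|$. Similarly $|N_1|>|B_0|$.

Now $\partial B_1\subseteq(\partial B\setminus N_2)\cup B_0$, so $|\partial B_1|<|\partial B|$, and the same holds for $B_2$. Also $|\partial B|\ge2|B_0|+2$ and $|B_0|\le|V\setminus U|\le\beta$.
\end{proof}

\subsection{Controlling the links}

Until the end of Section \ref{sec:psd}, we assume the hypotheses of Proposition \ref{prop:psd}. Take a link $(\tau,P,Q)$ and vertex sets $P'\supseteq P$, $Q'\supseteq Q$. Define matrices indexed by labelings of $P'$ and $Q'$:
\[
T^\pm(y,y')=\rho^{|\tau|-(|P|+|Q|)/2}\,\omega(y|_P)^{-1/2}\,\omega(y'|_Q)^{\pm1/2}\sum_{\ell\text{ extends }y,y'}\psi_\tau(\ell).
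\]
We use $T^+$ only when $Q$ spans no edge. For a trivial link, $T^-$ is diagonal and $\|T^-\|\le1$.

\begin{lemma}\label{lem:link}
Let $c=|P\cap Q|$, and let $i,j$ be $|P\setminus Q|,|Q\setminus P|$ in either order. If every $P'$--$Q'$ separator of $\tau$ has size at least $c+i$, then $\|T^\pm\|^2\le\Lambda\Delta$ with high probability.
\end{lemma}
\begin{proof}
Absorb the factors $\omega$ into the functions on the pairs inside $P$ or inside $Q$. Note that $|\xi|$ and $1+\xi$ are at most $p^{-\cG}$. A pair inside $P\cap Q$ thus carries a function bounded by $1$. It depends only on the row index, so we may drop it. Every other pair inside $P$ or $Q$ carries a function bounded by $p^{-\cG/2}$, with second moment at most $2$. None of these pairs affects which sets separate $P'$ from $Q'$.

At most $e+ij$ edges remain. They are centered, with second moment at most $1/p$. By tameness, each non-root meets one of them. Apply Lemma \ref{lem:norm}, and then Lemma \ref{lem:tame}(ii) with $s=c+i$ to the graph in which the dropped pairs are restored. Every separator contains those $\binom c2$ pairs, so
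\[
\|T^\pm\|^2\le\Lambda\,\rho^{i+j+2w}\,p^{-e-ij}\,n^{j+w}\,p^{\binom c2-\binom{c+i}2}=\Lambda\Delta.\qedhere
\]
\end{proof}

There are finitely many choices of $\tau,P',Q'$. We work on the event that all these bounds hold. By (b), $\|T^\pm\|=o(1)$ whenever the lemma applies with $i+w\ge1$ and with $i\ge j$ or $i>\beta$. The rest of the proof is deterministic and uniform in $f$.

\subsection{Controlling the intersections}

\begin{lemma}\label{lem:small}
If $\sigma\notin\cL$ or $Y\ne V$, then $\|\varphi_{\sigma,Y}\|_2\le o(1)\|f\|_*$.
\end{lemma}
\begin{proof}
Let $\eta$ be the largest of these finitely many norms. It suffices to show $\eta\le o(1)\max(\eta,\|f\|_*)$.

Suppose first that $Y=V$ and $\sigma\notin\cL$. View $\sigma$ as a link with $P=U$ and $Q=V$. Then $\varphi_\sigma=\varphi_{\sigma_0}T^+$, where $\sigma_0$ is the trivial left shape on $U$. Lemma \ref{lem:link} applies with $i=|V\setminus U|>\beta$, so $\|T^+\|=o(1)$.

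Suppose next that $Y\ne V$. Let $Z$ be the leftmost minimum $U$--$Y$ separator in $\sigma$. It separates $U$ from $V$. It differs from $V$, because vertices of $Y\setminus V$ can be reached from $U$ avoiding $V$. Hence $|V|<|Z|\le|U|$. Cutting at $Z$ gives a left shape $(\sigma_1,U,Z)$ and a link $(\tau,Z,V)$ that contains $Y$. Every $Z$--$Y$ separator of $\tau$ has size at least $|Z|$.

A labeling of $\sigma$ is a pair of labelings of $\sigma_1$ and $\tau$ that agree on $Z$ and are otherwise disjoint. Write the indicator of disjointness as
\begin{equation}\label{eq:ie}
\prod_{v,v'}\big(1-\mathbf 1\{\ell(v)=\ell(v')\}\big),
\end{equation}
with $v\in\sigma_1\setminus Z$ and $v'\in\tau\setminus Z$, and expand the product. Each nonzero term identifies a set $Y_1\supseteq Z$ in $\sigma_1$ with a set $P'\supseteq Z$ in $\tau$. So $\varphi_{\sigma,Y}$ is a bounded sum of vectors $\pm\varphi_{\sigma_1,Y_1}T^+$, with $Q'=Y$. Lemma \ref{lem:link} applies with $c+i=|Z|$ and $i>j$. Thus each of these vectors has norm at most $o(1)\max(\eta,\|f\|_*)$.
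\end{proof}

\subsection{Proof of Proposition \ref{prop:psd}}\label{sec:psd}

\emph{The remainder.} Factor a shape $\Gamma$ into $\sigma,\tau,\sigma'$ by Lemma \ref{lem:factor}(i). In $\Phi_\Gamma$, sum over separate labelings of the three parts that agree on $V$ and $V'$. Enforce injectivity by \eqref{eq:ie}, now over pairs of vertices that do not lie in a common part, and expand. Each nonzero term has the form
\[
\pm\big\langle\varphi_{\sigma,Y},\,(T^-\otimes{\rm I})\,\varphi_{\sigma',Y'}\big\rangle.
\]
Here $Y$ and $Y'$ are the vertices of $\sigma$ and $\sigma'$ that are shared or identified with another part. The sets $P'$ and $Q'$ are the vertices of $\tau$ shared or identified with $\sigma$ and with $\sigma'$. The identity acts on labels shared only by $\sigma$ and $\sigma'$, and the vectors are extended by zero to non-injective tuples.

If any identification is made, then $Y\ne V$ or $Y'\ne V'$. If $\tau$ is nontrivial, then $\|T^-\|=o(1)$, by Lemma \ref{lem:link} with $i=j$. By Lemma \ref{lem:small}, a term is therefore $o(\|f\|_*^2)$ unless $\tau$ is trivial, $\sigma,\sigma'\in\cL$, and no identification is made.

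\emph{The main part.} By Lemma \ref{lem:factor}(ii), every triple $(\sigma,F,\sigma')$ with $\sigma,\sigma'\in\cL$ occurs among the surviving terms. The weights $1/\aut(\Gamma)$ in \eqref{eq:expand} count each copy of a shape in $[n]$ once. A separator of size $v$ has $v!$ orderings. So the surviving terms add up to
\[
\Sigma=\sum_{v=0}^r\frac1{v!}\sum_y\sum_{\sigma,F,\sigma'}t(\sigma F\sigma')\,\frac{\psi_F(y)}{\omega(y)}\,\frac{\varphi_\sigma(y)}{\aut(\sigma)}\,\frac{\varphi_{\sigma'}(y)}{\aut(\sigma')},
\]
where $y$ runs over labelings of a set $V$ of size $v$.

For an assignment $z$ of types to $V$, let
\[
h_\sigma(z)=\sum_{z'}\prod_{u\notin V}\pi_{z'(u)}\prod_{uu'\in E(\sigma)}W_{z'(u)z'(u')},
\]
where $z'$ runs over extensions of $z$ to $\sigma$ that give root types to $U$. In \eqref{eq:t}, fix the types on $V$ and sum over $F$. Each optional pair contributes $1+W\xi$. So does each compulsory pair, since there $W=1$. Hence
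\[
\Sigma=\sum_v\frac1{v!}\sum_y\E\sum_z\prod_{u\in V}\pi_{z(u)}\prod_{e\subseteq V}\Big[p^{\cG_{y(e)}}\big(1+W_{z(e)}\xi_{y(e)}\big)\Big]\Big(\sum_{\sigma}\frac{h_\sigma(z)\varphi_\sigma(y)}{\aut(\sigma)}\Big)^2,
\]
with the expectation over $\pi$ and $W$. The square bracket equals $W+p(1-W)$ on an edge of $G$, and $1-W$ on a non-edge. Call $z$ \emph{compatible} with $y$ if its vertices of root type are mapped to a clique. All brackets are nonnegative, and for compatible $z$ they are at least $1/3$.

Call $\sigma$ \emph{active} if $y(U\cap V)$ is a clique. For other $\sigma$ we have $\varphi_\sigma(y)=0$. We claim that the quadratic form
\begin{equation}\label{eq:form}
(c_\sigma)\mapsto\sum_{z\text{ compatible}}\E\Big(\sum_{\sigma\text{ active}}c_\sigma h_\sigma(z)\Big)^2
\end{equation}
is positive definite.

Suppose it vanishes at a nonzero vector. Then $\sum c_\sigma h_\sigma(z)$ is the zero polynomial in $(\pi,W)$ for each compatible $z$. Choose $\sigma$ with $c_\sigma\ne0$ and $|U|$ minimal. Give its vertices distinct types, using root types exactly on $U$. The restriction $z$ to $V$ is compatible, and this assignment contributes a monomial to $h_\sigma(z)$.

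Suppose the same monomial occurs in $h_{\sigma'}(z)$, with $c_{\sigma'}\ne0$. Its $\pi$-variables define a bijection from $\sigma'$ to $\sigma$ that fixes $V$ and maps $U'$ into $U$. By minimality it maps $U'$ onto $U$. The $W$-variables show that it preserves the edges not inside $U$. Hence $\sigma'=\sigma$, and the monomial cannot cancel. This proves the claim.

The form \eqref{eq:form} depends on $n,p,G,y$ only through the graph that $G$ induces on $y$. There are finitely many such graphs. Therefore $\Sigma\gtrsim\sum_{\sigma\in\cL}\|\varphi_\sigma\|_2^2\ge\|f\|_*^2$. Adding the remainder gives $\langle f,Mf\rangle\ge0$ for large $n$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The relaxation has no constraint on $N$, so we first extract a scale from its moments.

\begin{lemma}\label{lem:moments}
Suppose $M\succeq0$, $X_\emptyset=1$ and $\mu_1>0$. Then $\mu_j^{1/j}$ is nondecreasing for $1\le j\le d$. If $\mu_1\ge4d^2$, then $\mu_j/2\le\pE Q(N)\le2\mu_j$ for every monic $Q$ of degree $j\le d$ with all roots in $[0,d]$.
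\end{lemma}
\begin{proof}
We have $\pE q(N)^2\ge0$ for $\deg q\le r$. Also $\pE Nq(N)^2=\sum_i\pE(x_iq(N))^2\ge0$ for $\deg q<r$. Thus $\mu_j^2\le\mu_{j-1}\mu_{j+1}$, and the ratios $\mu_{j+1}/\mu_j$ are nondecreasing and at least $\mu_1$. This gives the first claim. It also gives $|\pE Q(N)-\mu_j|\le\mu_j((1+d/\mu_1)^d-1)\le\mu_j/2$.
\end{proof}

In this subsection the exponent in $\Lambda$ is absolute. Let $X$ be feasible for \eqref{eq:sdp}. Put $\kappa=\mu_d^{1/d}\ge\mu_1$ and $\kappa_0=\max(1,R_b,D_b)$. We may assume $\mu_1\ge\max(4d^2,\kappa_0)$.

Centering an edge can double its second moment. Since $d$ may grow, we center only $O(d)$ edges. For $j\in[b]$, let $J_j$ be the set of $i\in[r]$ such that $[i-1,i)$ meets $[(j-1)r/b,jr/b)$. Then $\sum_j|J_j|\le d$, and any $\iota$ of these sets cover at least $\iota r/b$ indices. For a $b$-tuple $y$ define
\[
f_y=\sum_ux_u\prod_{j\in[b]}\Big(\prod_{i\in J_j}g_{u_iy_j}\prod_{i\notin J_j}\cG_{u_iy_j}\Big),\qquad q_y=x_yN^{r-b},
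\]
where $u$ runs over $r$-tuples of distinct labels outside $y$. The clique constraints and Lemma \ref{lem:moments} give
\[
\sum_y\cG_y\pE f_yq_y=\pE(N)_{r+b}N^{r-b}\ge\kappa^d/2,\qquad\sum_y\pE q_y^2=\pE(N)_bN^{d-2b}\le2\kappa^{d-b}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\kappa^{d+b}/8\le\sum_y\cG_y\pE f_y^2=\sum_{u,u'}X_{u\cup u'}\,T(u,u').
\end{equation}
Here $T(u,u')$ is a sum over $y$ of a product, with one factor for each pair in $u\cup u'\cup y$ that meets $y$. At most $2d$ factors are $g$ or $g^2$, and the others are $\cG$.

Let $h=|u\cap u'|$, $s=d-h$ and $\iota=\lfloor hb/r\rfloor$. The vertex $y_j$ meets a centered edge unless $u(J_j)\subseteq u\cap u'$. So there are at most $\iota$ exceptional indices. Choose a set $I$ of $\iota$ indices that contains them, and put
\[
Y_1=\big(np^{\,s+(\iota-1)/2}\big)^\iota,\qquad Y_2=\big(np^{\,s+(b+\iota-1)/2}\big)^{b-\iota}.
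\]

First fix $y_I$. Sum over the other coordinates of $y$ the factors that meet them. Lemma \ref{lem:norm} applies, with $P=Q$ the set of fixed vertices. It bounds the square of this sum by
\[
\Lambda^d\max_{0\le z\le b-\iota}\big(np^{\,s+(b+\iota+z-1)/2}\big)^{b-\iota-z}\le\Lambda^d\max(1,Y_2).
\]

Next, sum the absolute value of the product of the remaining factors over $y_I$. This sum is at most $\Lambda^d\max(1,Y_1)$. To see this, expand its $q$th moment and expose the $q$ tuples in turn. For each tuple, keep only the factors that meet a new label. The kept factors are independent, and the others are at most $1$. Tuples that reuse $z$ labels thus contribute at most $(qb^2)^z4^d(np^{s+(\iota+z-1)/2})^{\iota-z}$ at each step. Markov's inequality with $q=\lceil6(\log n)^2\rceil$ gives the claim.

A union bound makes both estimates hold for all $u,u'$ with high probability. For the first, only the $d^{O(d)}$ overlap patterns need to be counted.

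It remains to compare with $\kappa_0$. Put $\gamma=h/r$. Then
\[
Y_1Y_2=\big(np^{\,s+(b-1)/2}\big)^b=R_b^{2b(1-\gamma)}D_b^{(r+b)\gamma}\le\kappa_0^{2b+h-\gamma b}.
\]
Since $b-\iota\le r-h$, we also have $Y_1\le D_b^{(r+b)\iota/b}\le\kappa_0^{h+\gamma b}$. Finally, $Y_2\le(Y_1Y_2)^{(b-\iota)/b}$. So each of $1$, $Y_1$, $Y_2^{1/2}$ and $Y_1Y_2^{1/2}$ is at most $\kappa_0^{b+h}$. Hence $|T(u,u')|\le\Lambda^d\kappa_0^{b+h}$.

Since $X\ge0$, the pairs with overlap $h$ have total mass at most $d^d\mu_{d-h}\le\Lambda^d\kappa^{d-h}$. Substituting in \eqref{eq:cs} gives
\[
\kappa^{d+b}\le\Lambda^d\sum_{h=0}^r\kappa^{d-h}\kappa_0^{b+h}\le\Lambda^d\kappa^d\kappa_0^b.
\]
Thus $\mu_1\le\kappa\le\Lambda^{d/b}\kappa_0$. \qed

\subsection{Proof of Theorem \ref{thm:las}}

Write $\theta=\theta_d$ and $\theta_*=(3r-1)/2$. Then $E_d=r(\theta-\theta_*)\ge0$, and $E_s=0$ for $s\le r$. We take $c_d$ so small that all factors $p^{-O(1)}$ below are at most $n^{1/10}$.

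\emph{Lower bound.} Use the witness with $\beta=r-1$ and $k=\eps\sqrt{np^\theta}$, where $\eps=1/\Lambda$. Tame graphs with at most one root have no other vertices, so $X_\emptyset=1$ and the objective is $t_1k\ge k$. Condition (a) of Proposition \ref{prop:psd} is clear. In (b) we may assume $i\ge j$, since $i>\beta$ forces $i=r$. By Lemma \ref{lem:tame}(i),
\[
\Delta\le\eps^{2(w+i)}\,k^{j-i}\,p^{\,i(\theta-\theta_*)-E_{i+j+c}}.
\]
If $i>j$, this is at most $k^{-1}p^{-O(1)}$, which suffices. If $i=j$, it is enough that the exponent of $p$ be nonnegative. For $i=0$ we have $E_c=0$. For $i\ge1$, the inequality $E_s\ge2E_{s-1}$ gives
\[
E_{c+2i}\le E_{r+i}\le2^{i-r}r(\theta-\theta_*)\le i(\theta-\theta_*).
\]
So (b) holds and $M\succeq0$.

\emph{Upper bound.} Let $X$ be feasible for $\las$, with $\mu_1\ge\sqrt{np^\theta}$. Put $\kappa=\mu_r^{1/r}\ge\mu_1$. By Lemma \ref{lem:moments}, $\pE(N)_j\lesssim\kappa^j$ for $j\le r$, and $\pE(N)_j\gtrsim\kappa^j$ for $j\ge r$.

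Let $s_0$ be the largest $s\le d$ with $E_s=0$, so $s_0\ge r$. We build graphs $H_s$ with $s$ roots, for $s_0\le s\le d$. The graph $H_{s_0}$ consists of isolated roots. For $s>s_0$, put $b=b_s\ge1$. Partition the roots of $H_{s-1}$ into $S_0,S_1,S_2$, with $|S_1|=b+1$, $|S_2|=b$ and $|S_0|\le1$. The set $S_0$ of the previous step, if there is one, is placed inside $S_1$. Let $\sigma$ be $H_{s-1}$ with all edges between $S_1$ and $S_2$ added, carrying $g$. Set $U=S_0\cup S_1$ and $V=S_0\cup S_2$, so that $|V|+1=|U|\le r$.

To form $H_s$, glue two copies of $\sigma$ along $V$, and add all pairs inside $V$, carrying $\cG$. The roots are the two copies of $U$. By induction, every root outside $S_0$ reaches every non-root by a centered path through non-roots. Each step doubles the numbers of non-roots and edges, and then adds $b$ and $b(s+(b-1)/2)$ to them. So if $H_d$ has $w$ non-roots, it has $\theta w+E_d$ edges.

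Let $z_s=\sum_\ell X_{\ell(\text{roots})}\psi_{H_s}(\ell)$. We claim that $z_s\gtrsim\kappa^{|H_s|}$. This holds for $z_{s_0}=\pE(N)_{s_0}$. For the inductive step, put $f_y=\sum_{\ell|_V=y}x_{\ell(U)}\psi_\sigma(\ell)$. The clique constraints give $\sum_y\cG_y\pE f_yx_y=z_{s-1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:step}
\sum_y\cG_y\pE f_y^2\ge\frac{z_{s-1}^2}{\pE(N)_{|V|}}\gtrsim\kappa^{2|\sigma|-|V|}=\kappa^{|H_s|}.
\end{equation}

By \eqref{eq:ie}, the left side differs from $z_s$ by a bounded number of terms $\pm\langle M_U,T_Y\Pi T_{Y'}^{\sf T}\rangle$. Here $M_U\succeq0$ is the moment matrix on $|U|$-tuples, whose trace is $\lesssim\kappa^{|U|}$. The matrix $\Pi$ is a diagonal projection, and $T_Y$ is the graph matrix of $\sigma$ from $U$ to a set $Y\supsetneq V$.

Every $U$--$Y$ separator in the centered graph contains $S_0$ and one of $S_1,S_2$. It cannot be $V$, since $S_1$ reaches every vertex outside $V$ by a centered path avoiding $V$. So it has size at least $|U|$. Every edge has second moment at most $2p$, so Lemma \ref{lem:norm} gives $\|T_Y\|^2\le\Lambda n^{|\sigma|-|U|}$. Relative to the right side of \eqref{eq:step}, each error term is at most
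\[
\Lambda\kappa^{-1}(n/\kappa^2)^{|\sigma|-|U|}\le\Lambda\kappa^{-1}p^{-O(1)}=o(1).
\]
This proves the claim.

Finally, split the roots of $H_d$ into halves $U,U'$. Add all edges between the halves, carrying $g$, and all edges inside them, carrying $\cG$. This does not change $z_d$. So $z_d=\langle M_U,T\rangle\lesssim\kappa^r\|T\|$, where $T$ is the resulting graph matrix. Each separator contains $U$ or $U'$. An extra vertex costs a factor $n$ and gains only $p^{-O(1)}$. Lemma \ref{lem:norm} therefore gives
\[
\|T\|^2\le\Lambda\,n^{r+w}p^{\,\theta w+E_d+r^2+\binom r2}=\Lambda\,(np^\theta)^{r+w}.
\]
Comparing with $z_d\gtrsim\kappa^{d+w}$ yields $\mu_1\le\kappa\le\Lambda\sqrt{np^\theta}$. \qed

\begin{thebibliography}{99}\small
\bibitem{AMP} K.~Ahn, D.~Medarametla and A.~Potechin, \emph{Graph matrices: norm bounds and applications}, arXiv:1604.03423.
\bibitem{AKS} N.~Alon, M.~Krivelevich and B.~Sudakov, \emph{Finding a large hidden clique in a random graph}, Random Structures Algorithms 13 (1998).
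\bibitem{BHK} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra and A.~Potechin, \emph{A nearly tight sum-of-squares lower bound for the planted clique problem}, SIAM J. Comput. 48 (2019); arXiv:1604.03084.
\bibitem{DM} Y.~Deshpande and A.~Montanari, \emph{Improved sum-of-squares lower bounds for hidden clique and hidden submatrix problems}, COLT 2015; arXiv:1502.06590.
\bibitem{FK} U.~Feige and R.~Krauthgamer, \emph{The probable value of the Lov\'asz--Schrijver relaxations for maximum independent set}, SIAM J. Comput. 32 (2003).
\bibitem{FLS} M.~Freedman, L.~Lov\'asz and A.~Schrijver, \emph{Reflection positivity, rank connectivity, and homomorphism of graphs}, J. Amer. Math. Soc. 20 (2007).
\bibitem{HKPRS} S.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra and T.~Schramm, \emph{On the integrality gap of degree-4 sum of squares for planted clique}, ACM Trans. Algorithms 14 (2018).
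\bibitem{JPRTX} C.~Jones, A.~Potechin, G.~Rajendran, M.~Tulsiani and J.~Xu, \emph{Sum-of-squares lower bounds for sparse independent set}, FOCS 2021.
\bibitem{JPRX} C.~Jones, A.~Potechin, G.~Rajendran and J.~Xu, \emph{Sum-of-squares lower bounds for densest $k$-subgraph}, STOC 2023.
\bibitem{MPW} R.~Meka, A.~Potechin and A.~Wigderson, \emph{Sum-of-squares lower bounds for planted clique}, STOC 2015.
\bibitem{MW} R.~Meka and A.~Wigderson, \emph{Association schemes, non-commutative polynomial concentration, and sum-of-squares lower bounds for planted clique}, arXiv:1307.7615.
\bibitem{Pang} S.~Pang, \emph{SOS lower bound for exact planted clique}, CCC 2021.
\bibitem{PR} A.~Potechin and G.~Rajendran, \emph{Machinery for proving sum-of-squares lower bounds on certification problems}, arXiv:2011.04253.
\bibitem{PX} A.~Potechin and J.~Xu, \emph{Sharp Lov\'asz-theta bounds on random graphs}, arXiv:2609.30064.
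\bibitem{RS} D.~Roberson and T.~Seppelt, \emph{Lasserre hierarchy for graph isomorphism and homomorphism indistinguishability}, arXiv:2302.10538.
\bibitem{XFQT} H.~Xu, S.~Fu, Y.~Qiao and D.~Tao, \emph{Sharp norms from finite structure: graph matrices and structured chaoses}, arXiv:2609.14266.
\end{thebibliography}

\end{document}
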